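\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\BB}{\mathbb B}
\newcommand{\MM}{\mathsf M}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\en}[1]{\|#1\|_{\mathcal E}}

\begin{document}

\title{Sequential Detection of a Diffusing Object against an Unknown Band-Limited Signal: Sharp Delay Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A faint object appears at an unknown time and place in a sequence of $n$ images with $n\times n$ pixels and performs an aperiodic random walk with bounded, centered steps. The noise is dependent, and the reference signal is known only to be band-limited and polynomially bounded. For stationary Gaussian noise that has summable covariances and a positive spectral density and mixes rapidly in time, we determine the exponent of the smallest possible detection delay. If the reference signal is oversampled by a power of $n$, with coherence time $n^\lambda$, and the contrast is of order $(\log n)^{-1/2}$, the exponent is $\vartheta+(\vartheta-\lambda)_+^2/\lambda$, where $\vartheta$ is the exponent for a known reference signal. If the oversampling factor is fixed, the contrast must be of order at least $(\log n)^{-1/4}$, and the exponent is determined by the spectra of object and noise outside the band. Exponents below one are attained by an explicit detector that also locates the object. When the exponent exceeds one, no detector has nontrivial power. In the first regime the guarantee for the detector does not require Gaussian noise, but only two moments and the same dependence conditions.
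\end{abstract}

\section{Introduction}

Monitoring a stream of images involves two tasks. The scene has to be reconstructed from noisy samples, and an alarm has to be raised when something new appears in it. \citet{PS13} combined these tasks for univariate band-limited signals, and \citet{PS17} extended the method to signals in space and time, with video data in mind. The latter authors derive the limit laws of their detectors from an invariance principle for the noise. They also explain how to locate a change on a fixed rectangle, and they allow the reference signal to be unknown if it is constant in time.

This leaves two questions. How early can a change be detected at all? And how much is lost when the reference signal is unknown and keeps varying? We answer both for a small, faint object in random motion. The observations are
\begin{equation}\label{model}
y_{t,x}=f_0(t,x)+\mu\,\Delta(t,x)+\varepsilon_{t,x},\qquad
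\Delta(t,x)=\one_{\{t>\nu\}}\,g(x-x_0-S_{t-\nu}),
\end{equation}
for frames $t\in\{1,\dots,n\}$ and pixels $x\in\{1,\dots,n\}^2$. Here $\varepsilon$ is a centered random field with long-run variance $\sigma^2$. The object has shape $g$ and contrast $\mu=\mu_n$. It appears after an unknown time $\nu\geq0$ at an unknown pixel $x_0\in[n/4,3n/4]^2$ and follows a random walk $S$ whose steps have covariance matrix $\Sigma$. The reference signal is an unknown member of
\begin{gather*}
\mathcal B_n=\{f\colon\Z^3\to\mathbb R:\ \sup|f|\leq n^2,\ f\text{ has spectrum in }\BB\},\\
\BB=[-\Omega_1,\Omega_1]\times[-\Omega_2,\Omega_2]^2 .
\end{gather*}
Frequencies are measured per sample, so $\pi/\Omega_j$ is an oversampling factor. The object changes the detection process of \citet{PS17} by only $O(\mu n^{-1/2})$, so a different detector is needed.

Put $\kappa=(4\pi\sqrt{\det\Sigma})^{-1}$. In our first regime,
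\begin{equation}\label{reg1}
\Omega_j=\pi n^{-\lambda_j},\quad \lambda_j\geq0,\quad \lambda:=\max\{\lambda_1,2\lambda_2\}>0,\qquad \mu=c\,(\log n)^{-1/2},
\end{equation}
with $c>0$. We call $n^\lambda$ the coherence time. It is the longer of two times: the time in which the reference signal can change, and the time in which the object crosses the finest spatial detail of that signal. We show that the optimal delay is $n^{D+o(1)}$, where
\begin{equation}\label{D1}
D=\vartheta+\frac{(\vartheta-\lambda)_+^2}{\lambda},\qquad \vartheta=\frac{\sigma^2}{\kappa c^2}.
\end{equation}
The exponent for a known reference signal is $\vartheta$. Hence ignorance of $f_0$ leaves the exponent unchanged exactly when $\lambda\geq\vartheta$.

In our second regime the bandwidths $\Omega_j$ are fixed. Contrasts of order $(\log n)^{-1/2}$ are then undetectable. For $\mu=c\,(\log n)^{-1/4}$ the optimal delay is $n^{D_0+o(1)}$, where
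\begin{equation}\label{D2}
D_0=\frac{2}{\kappa c^4J},\qquad J=\int_{\BB^c}\Big(\frac{\Lambda}{\Gamma}\Big)^2,
\end{equation}
and $\Lambda$ and $\Gamma$ are the spectra of the moving object and of the noise. The logarithm of the delay thus grows from order $\mu^{-2}$ to order $\mu^{-4}$, and the long-run variance no longer summarizes the noise.

Both statements concern exponents below one. If the exponent exceeds one, nothing can be detected within the $n$ frames. The lower bounds assume Gaussian noise with a positive spectral density. The upper bounds assume rapid mixing in time, and in the second regime also Gaussian noise. All results are asymptotic. We do not treat the critical window or oversampling factors that diverge more slowly than every power of $n$.

The detection of paths in independent noise with known mean was studied by \citet{ACHZ}. \citet{CZ} used polynomial statistics to handle an unknown starting point on the planar lattice. For a random walk the likelihood ratio is the partition function of a directed polymer, a connection that \citet{KL} and \citet{MN} use to study tracking. For a known reference signal and independent Gaussian noise, the time scale $n^\vartheta$ is in substance known from the polymer results of \citet{BL}, \citet{CSZ} and \citet{BCT}, and we do not claim it as new. (For the simple random walk, periodicity changes the constant by a factor two.) Polymers with slowly decaying spatial correlations are treated by \citet{CCD} and \citet{BC}.

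An unknown reference signal leads to a different problem. The interaction between two copies of the object then changes sign, has memory, and has essentially no total mass. To our knowledge, neither the second term in \eqref{D1} nor the formula \eqref{D2} has appeared before. We borrow three ideas. Multilinear forms along chains of heat kernels come from \citet{BL}. The lower bounds start from the second moment method, see \citet{IS}. That a planar potential with integral zero still acts at second order goes back to \citet{Simon}.

Section~\ref{alg} describes the detector. Section~\ref{delay} gives its behaviour in the first regime and the matching lower bound. Section~\ref{ext} treats a fixed oversampling factor. All proofs are in the appendix.

\section{The detection algorithm}\label{alg}

We first consider the regime \eqref{reg1}. The detector subtracts a reconstruction of the reference signal and multiplies the residuals along possible tracks of the object. It uses $\Sigma$, $\sigma^2$ and the bandwidths, but not $g$. Throughout, $|\cdot|$ is the maximum norm.

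Choose tuning constants $d_1\in(0,1)$ and $0<\eta<\bar\lambda/6$, where $\bar\lambda=\min\{\lambda,d_1\}$. Put $\bar\sigma=(1+\eta)\sigma$ and
\begin{gather*}
L=\lceil n^{\eta/2}\rceil^2,\qquad k=\lceil\sqrt{\log n}\,\rceil,\qquad \ell=n^{\bar\lambda-2\eta},\\
N_0=n^{2\eta},\quad N_1=n^{\bar\lambda-4\eta},\quad N=\lfloor n^{d_1}\rfloor,\quad T=(k+2)N,\quad r=\sqrt T\log n .
\end{gather*}

\textit{Step 1: Aggregation.} The \emph{cell} $(j,w)\in\Z\times\Z^2$ consists of all $(t,x)$ with
\[
(j-1)L+2\sqrt L<t\leq jL-2\sqrt L,\qquad x\in\sqrt L\,w+[0,\sqrt L)^2 .
\]
We call $j$ its \emph{layer}. For a field $U$ let $\overline U(j,w)$ be $L^{-1}$ times the sum of $U$ over the cell. Put $Y=\overline y$.

\textit{Step 2: Reconstruction.} For $i=1,\dots,k$, a layer $j\equiv i \pmod{k^2}$ is called \emph{auxiliary of class $i$}. All other layers are \emph{main} layers. Let $\psi$ be a tapered sinc kernel, that is, a real even Schwartz function whose Fourier transform is one on $[-1,1]$ and zero outside $[-2,2]$. If $\lambda=\lambda_1$, we reconstruct in time:
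\[
B_iY(j,w)=\frac{k^2}{\ell}\sum_{j'\equiv i\ (\mathrm{mod}\ k^2),\ |j'-j|\leq N}\psi\Big(\frac{j-j'}{\ell}\Big)Y(j',w).
\]
Otherwise we reconstruct in space, in the same way for all $i$:
\[
B_iY(j,w)=\frac1\ell\sum_{|w'-w|\leq r}\psi\Big(\frac{w_1-w_1'}{\sqrt\ell}\Big)\psi\Big(\frac{w_2-w_2'}{\sqrt\ell}\Big)Y(j,w').
\]

\textit{Step 3: Chains.} Consider cells $z_i=(j_i,w_i)$, $i=1,\dots,k$, in main layers, with $N_0\leq j_{i+1}-j_i\leq N$. The link from $z_i$ to $z_{i+1}$ is \emph{short} if $j_{i+1}-j_i\leq N_1$, and \emph{long} otherwise. The cells form a \emph{chain} if each of them is an endpoint of a short link. Let
\[
p(u,w)=\frac{\exp(-w^\top\Sigma^{-1}w/(2u))}{2\pi u\sqrt{\det\Sigma}},\qquad p^\circ(u,w)=p(u,w)\one_{\{|w|\leq\sqrt u\log n\}}
\]
for $u>0$, and $p(u,\cdot)=0$ for $u\leq0$. \emph{Epoch} $e\geq0$ consists of the layers $eT<j\leq(e+1)T$. For $v\in\Z^2$ define
\[
K_{e,v}(z_1,\dots,z_k)=\one_{\{N<j_1-eT\leq2N,\ |w_1-rv|\leq2r\}}\prod_{i=1}^{k-1}p^\circ(z_{i+1}-z_i)
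\]
on chains, and $K_{e,v}=0$ elsewhere. With $\|\cdot\|$ the $\ell^2$ norm, put
\begin{equation}\label{X}
X_{e,v}=\frac{1}{\bar\sigma^k\|K_{e,v}\|}\sum_{z_1,\dots,z_k}K_{e,v}(z_1,\dots,z_k)\prod_{i=1}^k(Y-B_iY)(z_i).
\end{equation}
This statistic uses only frames of epoch $e$ and pixels within distance $O(kr\sqrt L)$ of $r\sqrt L\,v$. It is formed only if all these samples belong to the observed block.

\textit{Step 4: Alarm.} A \emph{level} is a power of two $s\in[(\log n)^2,n^{\eta/4}]$. Put $E_s=\lfloor s/(\log n)^2\rfloor$. A triple $(e,v,s)$ \emph{fires} if at least $\log n$ of the epochs $e'\in(e-E_s,e]$ satisfy
\[
\max_{|v'-v|\leq2\sqrt{E_s}}|X_{e',v'}|\geq s .
\]
The detector $\mathcal C_n$ stops at the end of the first epoch $e$ for which a triple $(e,v,s)$ fires, and reports the position $\widehat x_n=r\sqrt L\,v$. If this does not happen by frame $n$, then $\mathcal C_n=\infty$.

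The restriction to chains is what produces \eqref{D1}. A cell that meets only long links would enter \eqref{X} with a slowly varying weight, and the low frequencies that such a weight picks out are masked by the reference signal.

\section{The optimal detection delay}\label{delay}

\subsection{Preliminaries}

We write $\widehat U(\omega,\xi)=\sum_{t,x}U(t,x)e^{\ii(\omega t+\xi\cdot x)}$. Integrals over frequencies refer to Lebesgue measure on the torus, normalized to total mass one. A bounded $f$ has \emph{spectrum in $\BB$} if $\sum_zU(z)f(z)=0$ for every rapidly decreasing $U$ such that $\widehat U$ vanishes near $\BB$.

Let $\gamma(z)=\E\varepsilon_0\varepsilon_z$, $\Gamma=\widehat\gamma$ and $\sigma^2=\Gamma(0)$. Let $\beta_n(m)$ be the maximum over $t$ of the $\beta$-mixing coefficient between the noise in the observed frames $1,\dots,t$ and that in the observed frames $t+m,\dots,n$.

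\medskip\noindent\textbf{Assumption 1:} The noise is centered and weakly stationary, with $\sum_z|\gamma(z)|<\infty$ and $\sigma^2>0$. For every $\eta>0$ we have $n\beta_n(\lceil n^\eta\rceil)\to0$.

\medskip\noindent\textbf{Assumption 2:} The shape $g\geq0$ has finite support and sum one. The walk $S$ on $\Z^2$ starts at zero and is independent of the noise. Its steps are i.i.d., bounded and centered, and their characteristic function satisfies $|\phi(\xi)|<1$ on $[-\pi,\pi]^2\setminus\{0\}$.

\medskip\noindent\textbf{Assumption 3:} The noise is a centered stationary Gaussian field with $\sum_z|\gamma(z)|<\infty$ and $\Gamma>0$ everywhere.

\medskip
Assumption~2 is in force throughout. The mixing condition holds if the noise has a finite range of dependence in time. It also holds under Assumption~3 if $\gamma$ decreases faster than every power, because Pinsker's inequality then gives $\beta_n(m)^2\leq Cn^3\sum_{|z|\geq m}\gamma(z)^2$.

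We write $P_{f_0}$ for the law without an object and $P_{f_0,\nu,x_0}$ for the law in \eqref{model}. Stopping times take values in $\{1,\dots,n,\infty\}$. Suprema and infima run over $f_0\in\mathcal B_n$ and $x_0\in[n/4,3n/4]^2$.

\subsection{Asymptotics under the Null Hypothesis}

\begin{theorem}\label{null}
Let \eqref{reg1} and Assumption~1 hold. For every choice of the tuning constants,
\begin{equation}\label{fa}
\sup_{f_0}P_{f_0}(\mathcal C_n<\infty)\to0 .
\end{equation}
\end{theorem}

\subsection{Asymptotics under the Alternative}

\begin{theorem}\label{upper}
Let \eqref{reg1} and Assumption~1 hold, and let $D<d<1$. If $D<d_1<d$ and $\eta$ is small enough, then
\begin{equation}\label{det}
P_{f_0,\nu,x_0}\Big(\nu<\mathcal C_n\leq\nu+n^d,\ |\widehat x_n-x_0-S_{\mathcal C_n-\nu}|\leq n^{d/2}\Big)\to1,
\end{equation}
uniformly in $f_0$, $x_0$ and $\nu\leq n-n^d$.
\end{theorem}

The exponent cannot be improved. On shorter time scales no procedure does better than guessing, even if it is told the only possible change time.

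\begin{theorem}\label{lower}
Let \eqref{reg1} and Assumption~3 hold, and let $0<d\leq1$ with $d<D$. For all stopping times $\tau_n$ and all change times $\nu=\nu_n$,
\begin{equation}\label{imp}
\inf_{f_0,x_0}P_{f_0,\nu,x_0}(\tau_n\leq\nu+n^d)\leq\sup_{f_0}P_{f_0}(\tau_n<\infty)+o(1).
\end{equation}
If $d<\vartheta$, this remains true with $\mathcal B_n$ replaced by $\{0\}$.
\end{theorem}

\begin{remark}
The fixed physical bandwidths of \citet{PS17} correspond to $\lambda_1=\lambda_2=1$. Their time-constant reference signals are covered by $\lambda_1=1$, $\lambda_2=0$. In both cases $D=\vartheta$ whenever $\vartheta\leq1$. For richer reference signals the loss grows quickly. If $\vartheta=1/4$, the values $\lambda=1/4,\,1/8,\,1/16$ give $D=1/4,\,3/8,\,13/16$, and for $\lambda=1/20$ the object cannot be detected.
\end{remark}

\section{Extension: A fixed oversampling factor}\label{ext}

We now let the band fill a fixed part of the frequency range:
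\begin{equation}\label{reg2}
\Omega_1,\Omega_2\in(0,\pi]\text{ fixed and not both equal to }\pi,\qquad\mu=c\,(\log n)^{-1/4}.
\end{equation}
The spectrum of the moving object is
\[
\Lambda(\omega,\xi)=|\widehat g(\xi)|^2\Lambda_0(\omega,\xi),\qquad\Lambda_0(\omega,\xi)=\frac{1-|\phi(\xi)|^2}{|1-e^{\ii\omega}\phi(\xi)|^2}.
\]
It is continuous away from the origin and positive almost everywhere. Under Assumption~3 the integral $J$ in \eqref{D2} therefore lies in $(0,\infty)$.

In this regime the detector follows the energy of the object outside the band. Choose a smooth, real, even function $\widehat H\not\equiv0$ that vanishes near $\BB$. Put $H_n(z)=H(z)\one_{\{|z|\leq\sqrt L\}}$ and
\begin{equation}\label{star}
\mu_*=\mu^2\int\widehat H^2\Lambda,\qquad\sigma_*^2=2\int\widehat H^4\Gamma^2 .
\end{equation}
We run the algorithm of Section~\ref{alg} with $0<\eta<d_1/6$ and
\[
Y=\overline{(H_n*y)^2-\E(H_n*\varepsilon)^2},\qquad B_i=0,\qquad N_1=N,\qquad\bar\sigma=(1+\eta)\sigma_* .
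\]
In particular, all links are short.

\begin{theorem}\label{fixed}
Let \eqref{reg2} and Assumption~3 hold.
\begin{itemize}
\item[(a)] If Assumption~1 holds as well and $D_0<d<1$, then $H$, $d_1$ and $\eta$ can be chosen so that the detector satisfies \eqref{fa} and \eqref{det}.
\item[(b)] If $0<d\leq1$ and $d<D_0$, then \eqref{imp} holds for all stopping times and all change times. The same is true for any contrasts $0\leq\mu_n\leq c\,(\log n)^{-1/4}$.
\end{itemize}
\end{theorem}

\begin{remark}
In (a) the function $\widehat H^2$ approximates $\one_{\BB^c}\Lambda/\Gamma^2$. This detector therefore uses the shape, the step distribution and the whole noise spectrum, all of which enter $D_0$.
\end{remark}

\appendix

\section{Proofs}

\subsection{Preliminaries}

The letters $C$ and $c_0$ denote positive constants that may change from line to line. All estimates are for large $n$, uniformly in $f_0,\nu,x_0,e,v$. The choice of $k$ gives
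\[
(C\log n)^{Ck}=n^{o(1)},\qquad(\log n)^C=e^{o(k)}.
\]
By Assumption~2, $\Sigma$ is nonsingular and, on $[-\pi,\pi]^2$,
\begin{equation}\label{phi}
1-|\phi(\xi)|^2=\xi^\top\Sigma\xi+O(|\xi|^4),\qquad|\phi(\xi)|^2\leq e^{-c_0|\xi|^2}.
\end{equation}
The quantity $|1-e^{\ii\omega}\phi(\xi)|$ is at least $c_0|\xi|^2$ and at least $c_0|\omega|-C|\xi|^2$. Hence
\begin{equation}\label{Lam}
(\omega^2+|\xi|^2)\,\Lambda_0(\omega,\xi)\leq C .
\end{equation}
For $\xi\neq0$ the Fourier series of the Poisson kernel gives
\begin{equation}\label{spec}
\E e^{\ii\xi\cdot(S_t-S_{t'})}=\int e^{-\ii\omega(t-t')}\Lambda_0(\omega,\xi)\,d\omega .
\end{equation}

Let $\mathcal G$ be the event that $|S_t-S_{t'}|\leq|t-t'|^{1/2}\log n$ for all $0\leq t,t'\leq n$ and that no site is visited more than $(\log n)^3$ times up to time $n$. Then $P(\mathcal G^c)=o(1/n)$. For the first requirement this follows from Hoeffding's inequality. For the second, \eqref{phi} gives $P(S_t=x)\leq C/(1+t)$. By the Markov property, the $m$th moment of the number of visits to a site is at most $m!\,(C\log n)^m$. The exponential Markov inequality and a union bound over $O(n^2)$ sites finish the argument.

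\subsection{Proofs for the Detector}

We treat the two regimes together, with $\mu_*=\mu$ and $\sigma_*=\sigma$ in regime \eqref{reg1}. In both, $\mu_*$ is a constant multiple of $(\log n)^{-1/2}$.

Layer $j$ of $Y$ uses only the frames in $((j-1)L+\sqrt L,\,jL-\sqrt L]$. By induction on the number of layers, the joint law of the noise in these slabs is within $n\beta_n(\sqrt L)=o(1)$ of the product of its marginals in total variation. We may therefore assume that the slabs are independent.

For a function $u$ of the cells put $\|u\|_*=\sup_j\sum_w|u(j,w)|$. When $u$ is a reconstruction error, only cells that occur in some statistic \eqref{X} are counted. Put $W_j=(x_0+S_{jL-\nu})/\sqrt L$.

\begin{lemma}\label{structure}
We can write $Y=h+\zeta+F$, where $h$ and $F$ do not depend on the noise and the following statements hold.
\begin{itemize}
\item[(a)] Given $S$, the vectors $\zeta(j,\cdot)$ are independent and centered, and their covariance matrices have norm at most $\bar\sigma^2$.
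\item[(b)] We have $\|F-B_iF\|_*\leq1/n$, $h\geq0$ and $\|h\|_*+\|B_ih\|_*\leq C$. Without an object, $h=0$.
\item[(c)] Let $eTL\geq\nu$. There is an event $\mathcal G_e$ of probability at least $1-1/n$, determined by the steps of the walk in epoch $e$, on which
\[
|W_j-W_{eT}|\leq r,\qquad\sum_{|w-W_j|\leq C\sqrt L}h(j,w)\geq(1-\eta)\mu_*
\]
for all layers $j$ of the epoch, and $|B_ih|\leq n^{-\eta}/N_1$ on the layers $N<j-eT\leq T-N$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Regime \eqref{reg1}.} Take $h=\mu\overline\Delta$, $\zeta=\overline\varepsilon$ and $F=\overline{f_0}$. By dominated convergence the variance of $\zeta(j,w)$ tends to $\sigma^2$. The other entries in a row of the covariance matrix have absolute sum at most $\sum_z|\gamma(z)|\min\{1,2|z|/\sqrt L\}\to0$. This proves (a).

Without the truncation, $B_i$ reproduces the cell sums of $e^{\ii(\omega t+\xi\cdot x)}$ exactly, by Poisson summation. This holds for $|\omega|\leq(\ell L)^{-1}$ when we reconstruct in time, and for $|\xi|\leq(\ell L)^{-1/2}$ when we reconstruct in space. In each case these frequencies cover a neighbourhood of $\BB$, so the untruncated operator reproduces $F$. Since $\psi$ is a Schwartz function, the truncation error is smaller than every power of $1/n$. The absolute values of the coefficients of $B_i$ have a bounded sum, and $\|h\|_*\leq\mu$. This proves (b).

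Let $\mathcal G_e$ be the analogue of $\mathcal G$ for the steps in epoch $e$. The steps are bounded, and after the change each layer of $h$ has mass $\mu(1-4/\sqrt L)$. This gives the two displayed inequalities. For reconstruction in space, $|B_ih|\leq C/\ell$. For reconstruction in time, the bound on the number of visits shows that $\sum_jh(j,w)\leq(\log n)^3$, the sum running over the epoch. Hence $|B_ih|\leq Ck^2(\log n)^3/\ell$. As $N_1/\ell=n^{-2\eta}$, (c) follows.

\emph{Regime \eqref{reg2}.} Put $\varepsilon'=H_n*\varepsilon$, $\Delta'=\mu H_n*\Delta$ and $f'=H_n*f_0$. Since $H*f_0=0$, $\sup|f'|$ is smaller than every power of $1/n$. Take
\[
h=\overline{\Delta'^2},\qquad F=\overline{2\Delta'f'+f'^2},\qquad
\zeta=\overline{\varepsilon'^2-\E\varepsilon'^2}+\overline{2\varepsilon'(\Delta'+f')}.
\]
We have $\sum_x\Delta'(t,x)^2\leq C\mu^2$, which gives (b).

The field $\varepsilon'^2$ has covariance $2\gamma_n^2$, where $\gamma_n$ is the covariance of $\varepsilon'$. For the first part of $\zeta$, the absolute row sums of the covariance matrix are thus at most $2\sum\gamma_n^2=2\int\widehat H_n^4\Gamma^2\to\sigma_*^2$. The field $\varepsilon'$ has a bounded spectral density, and the sum of $(\Delta'+f')^2$ over the observed part of a layer is at most $CL$. So the covariance matrix of the second part has norm at most $C/L$. This proves (a).

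For $t>\nu+\sqrt L$ the variables $\mu^{-2}\sum_x\Delta'(t,x)^2$ are bounded and depend only on the steps within distance $\sqrt L$ of frame $t$. By Parseval's identity and \eqref{spec}, their mean is $\int\widehat H_n^2\Lambda\to\int\widehat H^2\Lambda$. Apply Hoeffding's inequality in each residue class modulo $2\sqrt L+1$. It shows that a layer of $h$ has mass below $(1-\eta)\mu_*$ with probability at most $C\sqrt L\,e^{-c_0\sqrt L}$. This mass lies within $C\sqrt L$ of $W_j$. Intersecting these events with the analogue of $\mathcal G$ proves (c).
\end{proof}

From now on $K=K_{e,v}$. The \emph{pattern} of a chain is its sequence of link types. Let $R_{\rm s}$ and $R_{\rm l}$ be the sums of $\kappa/u$ over the lengths $u$ of short and of long links, respectively, and put
\[
G_k=\sum_{\text{patterns}}R_{\rm s}^{\#\text{short}}R_{\rm l}^{\#\text{long}} .
\]
Riemann sums give $\sum_wp^\circ(u,w)^2=(1+o(1))\kappa/u$, uniformly in $u\geq N_0$. Requiring a link from a given layer to end in a main layer changes $R_{\rm s}$ and $R_{\rm l}$ by factors $1-o(1)$. Summing over $z_k,z_{k-1},\dots,z_1$ in turn, and using $R_{\rm s}\to\infty$, we get
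\begin{equation}\label{normK}
\|K\|^2=e^{o(k)}N^2G_k\geq N^2 .
\end{equation}

\begin{lemma}\label{contract}
For $I\subseteq\{1,\dots,k\}$ and functions $u_i$, let $K_I$ be obtained by summing $K\prod_{i\notin I}u_i(z_i)$ over the variables $z_i$, $i\notin I$. Then
\[
\|K_I\|\leq n^{o(1)}N\prod_{i\notin I}\|u_i\|_* .
\]
For $I=\emptyset$, any one factor $\|u_i\|_*$ may be replaced by $N_1\sup|u_i|$, where the supremum is over the layers $N<j-eT\leq T-N$.
\end{lemma}

\begin{proof}
There are at most $2^k$ patterns, so we may fix one. All cells of the chains lie in a box with $T$ layers and $n^{o(1)}N^2$ cells. On this box we bound $K$ by $\prod p(z_{i+1}-z_i)$. Completing the square gives
\begin{equation}\label{bridge}
p(u,w)\,p(u',w'-w)=p(u+u',w')\;p\Big(\frac{uu'}{u+u'},\,w-\frac{uw'}{u+u'}\Big).
\end{equation}
For $u,u'\geq1$ the last factor is at most $C(1/u+1/u')$, and its sum over $w\in\Z^2$ is at most $C$. The first of these facts yields
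\[
\sum_zp(z-z')\,|u_i(z)|\,p(z''-z)\leq C\log n\,\|u_i\|_*\,p(z''-z').
\]
So summing out an inner cell costs a factor $C\log n\,\|u_i\|_*$ and leaves a product of the same form. The same holds for an end cell, since $p(u,w)\leq C/u$.

We sum out the cells outside $I$ one at a time. If $I=\emptyset$, the last one costs $T\|u_i\|_*$. Otherwise $\sum_wp(u,w)^2\leq C/u$ shows that the remaining product has squared norm at most $n^{o(1)}N^2(C\log n)^k$.

For the final assertion, sum out $z_i$ first. It meets a short link, so it ranges over at most $N_1$ layers once its neighbours are fixed. By the second fact about \eqref{bridge}, or by $\sum_wp(u,w)\leq C$ for an end cell, this costs $CN_1\sup|u_i|$.
\end{proof}

\begin{lemma}\label{noise}
Let $I\neq\emptyset$. Let $U$ be a function of $(z_i)_{i\in I}$ that does not depend on the noise and vanishes unless the layers are main and strictly increasing. Given $S$, the variable
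\[
\sum U\prod_{i\in I}(\zeta-B_i\zeta)(z_i)
\]
is centered and has $L^2$ norm at most $n^{o(1)}\|U\|$. For $U=K$ its $L^2$ norm is at most $(1+o(1))\bar\sigma^k\|K\|$.
\end{lemma}

\begin{proof}
Let the adjoint $B_i^*$ act on the variable $z_i$, and put $B_{I'}^*=\prod_{i\in I'}B_i^*$. Our variable equals
\[
\sum_{I'\subseteq I}(-1)^{|I'|}\sum(B_{I'}^*U)\prod_{i\in I}\zeta(z_i).
\]
On the support of $B_{I'}^*U$ the layers are distinct, and the set of layers determines which variable lies in which layer. Indeed, the main layers are ordered, and an auxiliary layer of class $i$ can only carry $z_i$. By Lemma~\ref{structure}(a), contributions from different sets of layers are centered and orthogonal. Within one set the covariance matrix is a tensor product. The term indexed by $I'$ therefore has $L^2$ norm at most $\bar\sigma^{|I|}\|B_{I'}^*U\|$. Since $B_i$ has operator norm at most $Ck^2$ on $\ell^2$, the first claim follows.

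For the second claim, fix a pattern and all variables except $z_i$. Because of the short link, $K$ is then supported on at most $N_1$ layers and at most $CN_1(\log n)^2$ spatial positions. The convolution kernel in $B_i$ has $\ell^2$ norm at most $Ck^2\ell^{-1/2}$. Apply Young's inequality and then the Cauchy--Schwarz inequality, in the direction in which $B_i$ acts. Summing over the patterns, we get
\[
\|B_i^*K\|\leq C2^kk^2\log n\,(N_1/\ell)^{1/2}\|K\|=n^{-\eta+o(1)}\|K\| .
\]
All terms with $I'\neq\emptyset$ together thus have $L^2$ norm $o(\bar\sigma^k\|K\|)$.
\end{proof}

Put $a=(\mu_*/\sigma_*)^2R_{\rm s}$ and $b=(\mu_*/\sigma_*)^2R_{\rm l}$. Both converge as $n\to\infty$. Let $\varrho$ be the limit of the positive root of $x^2=ax+ab$. For $eTL\geq\nu$ let $v_e$ be a lattice point nearest to $W_{eT}/r$. Let $\mathcal F_e$ be generated by the walk and the noise slabs before epoch $e$.

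\begin{lemma}\label{moments}
Without an object, $\E X_{e,v}^2\leq2$. With an object, suppose that
\begin{equation}\label{growth}
(1-\eta)\sqrt\varrho>1+\eta .
\end{equation}
If $eTL\geq\nu$ and $X_{e,v_e}$ is formed, then
\[
\E(X_{e,v_e}\mid\mathcal F_e)\geq e^{c_0k},\qquad\E(X_{e,v_e}^2\mid\mathcal F_e)\leq n^{o(1)} .
\]
\end{lemma}

\begin{proof}
Insert $Y-B_iY=(\zeta-B_i\zeta)+h-B_ih+(F-B_iF)$ into \eqref{X} and expand the product. Both second moment bounds follow from Lemmas~\ref{structure}(b), \ref{contract} and \ref{noise} together with \eqref{normK}.

We turn to the mean. Terms containing noise are centered. Terms containing some $F-B_iF$ contribute $n^{-1+o(1)}$. By the last part of Lemma~\ref{contract}, noise-free terms containing some $B_ih$ contribute $n^{-\eta+o(1)}$ on $\mathcal G_e$. They contribute at most $n^{o(1)}$ on its complement, which has probability at most $1/n$. It remains to consider $\sum K\prod h(z_i)\geq0$.

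Let $p^-(u,w)$ be the infimum of $p^\circ(u,w')$ over $|w'-w|\leq2C\sqrt L$, with $C$ from Lemma~\ref{structure}(c). On $\mathcal G_e$ every $w_1$ within $C\sqrt L$ of $W_{j_1}$ satisfies $|w_1-rv_e|\leq2r$. Hence, on $\mathcal G_e$,
\[
\sum K\prod_{i}h(z_i)\geq((1-\eta)\mu_*)^k\sum_{j_1,\dots,j_k}\prod_{i<k}p^-(j_{i+1}-j_i,W_{j_{i+1}}-W_{j_i}),
\]
where the sum is over the layer sequences allowed in $K$. The right-hand side is always at most $n^{o(1)}N$, so dropping the restriction to $\mathcal G_e$ changes its mean by at most $n^{-1+o(1)}N$.

The factors in each product are independent of each other and of $\mathcal F_e$. Since $L/N_0\to0$, we have $u\,p^-(u,\sqrt u\,w)\to p(1,w)$ uniformly in $w$ and $u\geq N_0$. The central limit theorem and $\int_{\mathbb R^2}p(1,w)^2dw=\kappa$ give
\[
\E\,p^-(u,S_{Lu}/\sqrt L)=(1+o(1))\kappa/u,
\]
uniformly in $u\geq N_0$. The sum over layer sequences therefore has mean $e^{o(k)}NG_k$. By \eqref{normK},
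\[
\E(X_{e,v_e}\mid\mathcal F_e)\geq e^{o(k)}\Big(\frac{1-\eta}{1+\eta}\Big)^k\sqrt{G_k'}-o(1),\qquad
G_k'=\sum_{\text{patterns}}a^{\#\text{short}}b^{\#\text{long}} .
\]
A pattern is a short link followed by pieces of the form (short) or (long, short). Thus $G'_2=a$, $G'_3=a^2$ and $G'_m=aG'_{m-1}+abG'_{m-2}$, so that $G_k'=e^{o(k)}\varrho^k$. The claim follows from \eqref{growth}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{null} and of \eqref{fa} in Theorem~\ref{fixed}(a)]
Fix $(e,v,s)$. The maximum in Step~4 involves at most $25E_s$ statistics. By Lemma~\ref{moments} and Chebyshev's inequality, the probabilities of the $E_s$ events in Step~4 sum to at most $50E_s^2/s^2\leq50(\log n)^{-4}$. These events are independent, so the triple fires with probability at most $(50(\log n)^{-4})^{\log n}$. Only polynomially many triples can fire, and a union bound completes the proof.
\end{proof}

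\begin{proof}[Proof of Theorem~\ref{upper} and of \eqref{det} in Theorem~\ref{fixed}(a)]
We first verify \eqref{growth}. Note that $\varrho>1$ if and only if $a+ab>1$ in the limit. By continuity it suffices to check this at $\eta=0$.

In regime \eqref{reg1} the limits at $\eta=0$ are $a=\bar\lambda/\vartheta$ and $b=(d_1-\bar\lambda)/\vartheta$. If $\bar\lambda>\vartheta$, then $a>1$. Otherwise $\bar\lambda=\lambda\leq\vartheta$, and
\[
a+ab>1\iff d_1>\lambda-\vartheta+\vartheta^2/\lambda=D .
\]
In regime \eqref{reg2} take $D_0<d_1<d$. At $\eta=0$ we have $b=0$ and, by \eqref{star},
\[
a=\kappa d_1c^4\Big(\int\widehat H^2\Lambda\Big)^2\Big/\Big(2\int\widehat H^4\Gamma^2\Big).
\]
If $\widehat H^2$ tends boundedly and almost everywhere to $\one_{\BB^c}\Lambda/\Gamma^2$, this expression tends to $d_1/D_0>1$. So a suitable $H$ exists. In both regimes we also take $\eta$ so small that $d_1+3\eta<d$.

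Consider the first $m=\lceil n^\eta\rceil$ epochs with $eTL\geq\nu$. They end before frame $\nu+n^d$. Put $X_e^*=\min\{|X_{e,v_e}|,n^{\eta/4}\}$. If $X_{e,v_e}$ is not formed, put $X_e^*=n^{\eta/4}$; this is decided by $\mathcal F_e$ and does not happen on $\mathcal G$. Lemma~\ref{moments} gives
\[
\E(X_e^*\mid\mathcal F_e)\geq e^{c_0k}-n^{-\eta/4+o(1)} .
\]
The martingale $\sum_e\big(X_e^*-\E(X_e^*\mid\mathcal F_e)\big)$ has variance at most $mn^{\eta/2}=o(m^2)$. With probability tending to one, therefore,
\begin{equation}\label{big}
\sum_eX_e^*\geq\tfrac12me^{c_0k}.
\end{equation}

On $\mathcal G$ we have $|v_e-v_{e'}|\leq2\sqrt{E_s}$ whenever $|e-e'|\leq E_s$. Suppose that $\mathcal G$ occurs and no triple fires in the $m$ epochs. Then any $E_s$ consecutive ones contain fewer than $\log n$ with $X_e^*\geq s$. Hence
\[
\#\{e:X_e^*\geq s\}\leq\lceil m/E_s\rceil\log n\leq4m(\log n)^3/s .
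\]
Since $X_e^*\leq2(\log n)^2+\sum_s2s\one_{\{X_e^*\geq s\}}$, we get $\sum_eX_e^*\leq Cm(\log n)^4$. This contradicts \eqref{big}. So $\mathcal C_n\leq\nu+n^d$ with probability tending to one.

By \eqref{fa}, with probability tending to one no triple fires on the data $f_0+\varepsilon$. On this event every triple that fires on $y$ uses a sample with $\Delta(t,x)\neq0$. Hence $\mathcal C_n>\nu$. That sample is at most $E_sTL$ frames old and lies within $C(k+\sqrt{E_s})r\sqrt L$ of $\widehat x_n$. On $\mathcal G$ the object has since moved by at most $\sqrt{E_s}\,r\sqrt L$. Both distances are $o(n^{d/2})$.
\end{proof}

\subsection{Proofs of the Lower Bounds}

The notation of the detector is no longer needed. From now on $T=\lfloor n^d\rfloor$, $R=n^{3/4}$ and $\alpha=(\log n)^{-2}$. Let $S'$ be an independent copy of $S$, with corresponding event $\mathcal G'$. For an initial difference $y\in\Z^2$ and a kernel $q$ on $\Z^3$ put
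\[
Z_t=y+S_t-S'_t,\qquad\mathcal I(q)=\sum_{t,t'=1}^Tq(t-t',\,y+S_t-S'_{t'}).
\]
Define a measure of bounded total mass by
\[
\MM(\Phi)=R^{-2}\sum_{|y|\leq R}\E\big[\Phi(y,S,S');\,\mathcal G\cap\mathcal G'\big].
\]
Let $\one_0$ be the unit mass at the origin, and let $g_2$ be the kernel on $\{0\}\times\Z^2$ with $\widehat g_2=|\widehat g|^2$.

\begin{lemma}\label{reduce}
Let $Q=Q_n$ be a real, even, finitely supported kernel that vanishes for $|x|>n^{2/3}$. Suppose that $\widehat Q\geq0$ everywhere and $\widehat Q\geq1/\Gamma$ outside $\BB$. Put
\[
A=\mu^2\,\mathcal I\big(g_2*(Q+\alpha\one_0)\big).
\]
If $\MM(e^A)=O(1)$, then \eqref{imp} holds. If in addition $\widehat Q\geq1/\Gamma$ everywhere, it holds with $\mathcal B_n$ replaced by $\{0\}$.
\end{lemma}

\begin{proof}
Let $\varsigma$ be the kernel with $\widehat\varsigma=\one_\BB$. Its translates by the points of $\{1,\dots,n\}^3$ span a subspace of $\ell^2(\Z^3)$ of dimension at most $n^3$. Let $f_0$ be $\alpha^{-1/2}$ times a standard Gaussian vector in this subspace. As $\E\|f_0\|^2\leq n^3/\alpha$, we have $f_0\in\mathcal B_n$ with probability tending to one. As $f_0(z)=\langle f_0,\varsigma(\cdot-z)\rangle$, the observed block of $f_0+\varepsilon$ has the law of a block of the stationary Gaussian field with spectral density
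\[
\Gamma+\alpha^{-1}\one_\BB\ \geq\ \Gamma':=1/(\widehat Q+\alpha).
\]
If $\widehat Q\geq1/\Gamma$ everywhere, then $\Gamma\geq\Gamma'$ and we take $f_0=0$ instead.

Take $x_0$ uniform on its range and condition the walk on $\mathcal G$. The conditioning changes probabilities by $o(1)$. Set $\Delta$ to zero after frame $\nu+T$, which does not affect the event $\{\tau_n\leq\nu+T\}$. Let $\varepsilon^*$ be a Gaussian field on $\Z^3$ with spectral density $\Gamma'$. The data with and without an object arise from $\mu\Delta+\varepsilon^*$ and $\varepsilon^*$ by the same operation: add an independent Gaussian field and restrict to the block. So it suffices to show that the laws of these two fields are within $o(1)$ in total variation.

By the Cameron--Martin formula, the second moment of their likelihood ratio is
\[
\E\exp\big(\mu^2\langle\Delta,(Q+\alpha\one_0)*\Delta'\rangle\big)=\E(e^A\mid\mathcal G\cap\mathcal G'),
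\]
where $\Delta'$ is an independent copy of $\Delta$ and $y=x_0-x_0'$. On $\mathcal G\cap\mathcal G'$ we have $A=0$ unless $|y|\leq R$. Each value of $y$ has probability at most $Cn^{-2}$. The second moment is thus at most $1+Cn^{-2}R^2\MM(e^A)=1+o(1)$, which proves the claim.
\end{proof}

The transition operator $\Pi$ of $Z$ is the Fourier multiplier $|\phi|^2$, so it is symmetric and nonnegative on $\ell^2(\Z^2)$. Suppose that $\Phi\geq0$, $t\leq n$ and $\E[\Phi\,u(Z_t)]=(Mu)(y)$ for all $u$. On $\mathcal G\cap\mathcal G'$ we have $|Z_t-y|\leq R$, and so
\begin{equation}\label{transfer}
\MM(\Phi)\leq R^{-2}\langle\one_{\{|\cdot|\leq R\}},M\one_{\{|\cdot|\leq2R\}}\rangle\leq C\|M\|_{\ell^2\to\ell^2}.
\end{equation}
For a fixed integer $m\geq1$ put
\[
\en u^2=(1+T^{-1})\|u\|^2-\langle u,\Pi^mu\rangle=\int(T^{-1}+1-|\phi|^{2m})|\widehat u|^2 .
\]
By the Cauchy--Schwarz inequality and \eqref{phi},
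\begin{equation}\label{green}
\|u\|_\infty^2\leq G\en u^2,\qquad G=\int\frac{1}{T^{-1}+1-|\phi|^{2m}}=\Big(\frac\kappa m+o(1)\Big)\log T .
\end{equation}

The next lemma treats an attraction at the origin together with a spread-out repulsion.

\begin{lemma}\label{twoscale}
Let $0<\lambda'<d$ and $0\leq\chi\leq1$. Let $\rho$ be the uniform distribution on a centered square with side of order $n^{\lambda'/2}$. Let $\theta_n\geq0$ satisfy $\theta_n\kappa\log n\to\theta<\infty$, and put $V=\theta_n(\one_0-\chi\rho)$, $a=\theta\lambda'$ and $b=\theta(d-\lambda')$. If the largest eigenvalue of
\[
\begin{pmatrix}a&\sqrt{ab}\\ \sqrt{ab}&(1-\chi)b\end{pmatrix}
\]
is less than one, then $\MM\big(\exp\sum_{t=1}^TV(Z_t)\big)=O(1)$. For $\chi=0$ the condition reads $a+b<1$, and for $\chi=1$ it reads $a+ab<1$.
\end{lemma}

\begin{proof}
Take $m=1$. The operator in \eqref{transfer} is
\[
(\Pi e^V)^T=e^{-V/2}(e^{V/2}\Pi e^{V/2})^Te^{V/2}.
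\]
It suffices to show that the nonnegative operator $e^{V/2}\Pi e^{V/2}$ has norm at most $1+1/T$. This means $\langle u,\Pi u\rangle\leq(1+1/T)\langle u,e^{-V}u\rangle$ for all real $u$. Since $e^{-V}\geq1-V$, it is enough to prove
\begin{equation}\label{form}
(1+1/T)\langle u,Vu\rangle\leq\en u^2 .
\end{equation}

Put $l=n^{\lambda'/2}$ and write $u=u_1+u_2$, where $u_2$ has the frequencies $|\xi|\leq1/l$ and $u_1$ has the others. Then $\en u^2=\en{u_1}^2+\en{u_2}^2$. Splitting the integral in \eqref{green} in the same way gives
\[
\theta_nu_1(0)^2\leq(a+o(1))\en{u_1}^2,\qquad\theta_nu_2(0)^2\leq(b+o(1))\en{u_2}^2 .
\]
Moreover, $|\widehat\rho(\xi)-1|\leq Cl|\xi|$ and $\int|\widehat\rho|^2\leq Cl^{-2}$. Hence
\[
\int\big|\widehat\rho-\one_{\{|\xi|\leq1/l\}}\big|^2\,|\xi|^{-2}\leq C,
\]
and so $|\langle\rho,u\rangle-u_2(0)|\leq C\en u$. By Jensen's inequality, $\sum\rho u^2\geq\langle\rho,u\rangle^2$. Since $\theta_n\to0$, we obtain
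\[
\langle u,Vu\rangle\leq\theta_n\big(u_1(0)^2+2|u_1(0)u_2(0)|+(1-\chi)u_2(0)^2\big)+o(1)\en u^2 .
\]
Up to $o(1)\en u^2$, this is at most the quadratic form of the matrix at $(\en{u_1},\en{u_2})$. This proves \eqref{form}.
\end{proof}

A kernel of total mass zero acts only at second order.

\begin{lemma}\label{zeromass}
Let $q$ be a fixed real, even, finitely supported kernel on $\Z^3$ with $\sum q=0$, and put $J(q)=\int\widehat q^{\,2}\Lambda_0^2$. If $\theta_n\geq0$ and
\[
\limsup_{n\to\infty}\tfrac12\theta_n^2\,J(q)\,\kappa\log T<1,
\]
then $\MM(e^{\theta_n\mathcal I(q)})=O(1)$.
\end{lemma}

\begin{proof}
We may assume $q\neq0$, so that $\theta_n^2\log T$ is bounded. Since $q$ is even and has sum zero, $|\widehat q|\leq C(\omega^2+|\xi|^2)$. By \eqref{Lam}, $\widehat q\Lambda_0$ is bounded. Let $m_0\geq1$ bound the range of $q$ in time, and put
\[
a_t=\sum_{|j|\leq m_0}q(j,\,y+S_{t+j}-S_t').
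\]
Then $\mathcal I(q)=\sum_{m_0\leq t\leq T-m_0}a_t+O(1)$. The variable $a_t$ is a bounded function of $Z_{t-m_0}$ and of the steps in $(t-m_0,t+m_0]$. It vanishes if $|Z_{t-m_0}|>C$. For fixed steps, its sum over the values of $Z_{t-m_0}$ is zero.

\emph{One period.} Fix an even $m\geq4m_0$ and an interval $E\subseteq[m_0,m-m_0]$. Below, $C$ does not depend on $m$. For $0\leq\theta=O(\theta_n)$ put
\[
V=\sum_{t\in E}a_t,\qquad v_E=\sum_y\E V^2,\qquad Mu(y)=\E[e^{\theta V}u(Z_m)].
\]
Let $u,u'$ be real unit vectors, and expand $e^{\theta V}$ in $\langle u,Mu'\rangle$. As $\Pi^m\geq0$, the term of order zero satisfies
\[
\langle u,\Pi^mu'\rangle\leq\tfrac12\langle u,\Pi^mu\rangle+\tfrac12\langle u',\Pi^mu'\rangle\leq1+T^{-1}-\en u\en{u'} .
\]
By \eqref{green}, the terms of order two and higher sum to at most
\[
\big(\tfrac12\theta^2v_E+O_m(\theta^3)\big)\,G\,\en u\en{u'} .
\]

The term of order one is $\theta\sum_{t\in E}\langle\Pi^{t-m_0}u,W\Pi^{m-t-m_0}u'\rangle$, where
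\[
W(x,x')=\E\big[a_t\one_{\{Z_{t+m_0}=x'\}}\mid Z_{t-m_0}=x\big].
\]
This kernel does not depend on $t$ or $m$, has finite support, and has sum zero. Consequently, with $\nabla$ the discrete gradient,
\[
|\langle w,Ww'\rangle|\leq C\big(\|\nabla w\|_\infty\|w'\|_\infty+\|w\|_\infty\|\nabla w'\|_\infty\big).
\]
By \eqref{phi}, $(1-|\phi|^{2m})^{-1}\leq1+C/(m|\xi|^2)$. For $0\leq j\leq m$ this gives
\[
\|\nabla\Pi^ju\|_\infty^2\leq C\en u^2\int\frac{|\xi|^2|\phi|^{4j}}{1-|\phi|^{2m}}\leq\frac{C\en u^2}{(1+j)^2}.
\]
The term of order one is therefore at most $C\theta\sqrt G\log m\,\en u\en{u'}$. We conclude that $\|M\|\leq1+1/T$ for large $n$, provided that
\begin{equation}\label{cond}
\limsup_{n\to\infty}\Big(\frac{\theta^2\kappa\log T}{2}\,\frac{v_E}{m}+C\theta\sqrt{\log T}\,\frac{\log m}{\sqrt m}\Big)<1 .
\end{equation}

\emph{The variance.} By Parseval's identity,
\[
v_E=\int\E\Big|\sum_{t\in E}\chi_t(\xi)\Big|^2d\xi,\qquad
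\chi_t(\xi)=e^{\ii\xi\cdot S'_t}\sum_{j,x}q(j,x)\,e^{\ii\xi\cdot(x-S_{t+j})}.
\]
For $\xi\neq0$, \eqref{spec} and the independence of the walks show that $\E\chi_t\overline{\chi_{t'}}$ is the Fourier coefficient at $t-t'$ of the function
\[
\omega'\mapsto\int\widehat q(\omega,\xi)^2\Lambda_0(\omega,\xi)\Lambda_0(\omega-\omega',\xi)\,d\omega .
\]
This function is continuous. It is bounded uniformly in $\xi$, because $\widehat q^{\,2}\Lambda_0$ is bounded and $\int\Lambda_0\,d\omega=1$. Fej\'er's theorem and dominated convergence give $v_E\leq C|E|$, and $v_E/|E|\to J(q)$ as $|E|\to\infty$.

\emph{Conclusion.} Write $\mathcal I(q)=\mathcal I_1+\mathcal I_2+O_m(1)$. The sum $\mathcal I_1$ collects the $a_t$ with $t\bmod m\in[m_0,m-m_0]$ over the complete periods in $[0,T]$. The sum $\mathcal I_2$ collects the other residues over the complete periods shifted by $m/2$. Both are sums of copies of $V$, with $|E|=m-2m_0+1$ and $|E|=2m_0-1$, respectively.

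Choose conjugate exponents $p_1,p_2$ with $p_1>1$ so close to one that $p_1\theta_n$ still satisfies the hypothesis of the lemma. For large $m$, \eqref{cond} holds for $\mathcal I_1$ with $\theta=p_1\theta_n$ and for $\mathcal I_2$ with $\theta=p_2\theta_n$. The operator in \eqref{transfer} for $\Phi=e^{p_i\theta_n\mathcal I_i}$ is a product of at most $T$ operators of norm at most $1+1/T$. Hence both $\MM(e^{p_i\theta_n\mathcal I_i})$ are bounded, and H\"older's inequality completes the proof.
\end{proof}

Let $\Upsilon$ be the kernel with $\widehat\Upsilon(\omega,\xi)=3-\cos\omega-\cos\xi_1-\cos\xi_2$.

\begin{proof}[Proof of Theorem~\ref{lower}]
Fix a small $\delta>0$. As $\Gamma$ is continuous and positive, there is a constant $C_\delta$ with $1/\Gamma\leq(1+\delta)\sigma^{-2}+C_\delta\widehat\Upsilon$. We use
\[
Q=(1+2\delta)\sigma^{-2}(\one_0-\rho^*)+C_\delta\Upsilon
\]
with a kernel $\rho^*\geq0$ chosen below. With $\theta_n=\mu^2((1+2\delta)\sigma^{-2}+\alpha)$, the exponent in Lemma~\ref{reduce} is
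\[
A=A_1+\theta_n\mathcal I(g_2-\one_0)+C_\delta\mu^2\mathcal I(g_2*\Upsilon),
\]
where
\[
A_1=\theta_n\sum_{t=1}^T\one_0(Z_t)-(1+2\delta)\sigma^{-2}\mu^2\,\mathcal I(g_2*\rho^*).
\]
Since $\mu^4\log T\to0$, Lemma~\ref{zeromass} applies to every fixed positive multiple of the last two terms of $A$. By H\"older's inequality it suffices to show that $\MM(e^{p_1A_1})=O(1)$ for some $p_1>1$. Note that $\theta_n\kappa\log n\to(1+2\delta)/\vartheta$.

\emph{Case $d<\vartheta$.} Take $\rho^*=0$, so that $\widehat Q\geq1/\Gamma$ everywhere. Lemma~\ref{twoscale} with $\chi=0$ applies as soon as $p_1(1+2\delta)d<\vartheta$.

\emph{Case $\vartheta\leq d<D$.} Here $\lambda<\vartheta$. Take $\delta$ so small that $\lambda'=\lambda+2\delta<d$. Let $\rho^*$ be the uniform distribution on
\[
\{|t|\leq l_1,\ |x|\leq l_2\},\qquad l_1=\lfloor n^{\lambda+\delta}\rfloor,\quad l_2=\lfloor n^{\lambda'/2}\rfloor .
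\]
Then $|\widehat{\rho^*}|\leq1$ everywhere. Outside $\BB$ we have $|\omega|>\pi n^{-\lambda}$ or $|\xi|>\pi n^{-\lambda/2}$, and so $|\widehat{\rho^*}|\leq Cn^{-\delta}$. Thus $Q$ satisfies the conditions of Lemma~\ref{reduce}.

Let $\rho$ be the uniform distribution on $\{|x|\leq(1-\delta)l_2\}$. On $\mathcal G$ the walk moves by at most $\sqrt{l_1}\log n=o(l_2)$ in $l_1$ steps. Hence every $t'\in(l_1,T-l_1]$ with $|Z_{t'}|\leq(1-\delta)l_2$ contributes exactly $(2l_2+1)^{-2}$ to $\mathcal I(g_2*\rho^*)$. All other contributions are nonnegative, and $l_1/l_2^2\to0$. It follows that, on $\mathcal G$,
\[
A_1\leq\theta_n\sum_{t=1}^T\big(\one_0-(1-3\delta)\rho\big)(Z_t)+o(1).
\]
We apply Lemma~\ref{twoscale} with $p_1\theta_n$ and $\chi=1-3\delta$. As $\delta\to0$ and $p_1\to1$, its condition becomes
\[
\frac\lambda\vartheta\Big(1+\frac{d-\lambda}{\vartheta}\Big)<1,
\]
which is equivalent to $d<D$. By continuity of the largest eigenvalue, the condition holds for some $\delta>0$ and $p_1>1$.
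\end{proof}

\begin{proof}[Proof of Theorem~\ref{fixed}(b)]
The function $\one_{\BB^c}/(\Gamma\widehat\Upsilon)$ is even, bounded and Riemann integrable. So it can be approximated in $L^2$ from above by real, even trigonometric polynomials $\Psi$. Put $\widehat Q=\widehat\Upsilon\Psi$. This kernel satisfies the conditions of Lemma~\ref{reduce} and has sum zero. By \eqref{Lam}, $\widehat\Upsilon\Lambda$ is bounded. Hence
\[
J(g_2*Q)=\int\widehat Q^2\Lambda^2
\]
can be made arbitrarily close to $J$. Since $d<D_0$, we can fix $\Psi$ and $p_1>1$ with $\frac12p_1^2c^4J(g_2*Q)\kappa d<1$. Now
\[
A=\mu^2\mathcal I(g_2*Q)+\alpha\mu^2\mathcal I(g_2-\one_0)+\alpha\mu^2\sum_{t=1}^T\one_0(Z_t).
\]
Let $\mu\leq c(\log n)^{-1/4}$. Lemma~\ref{zeromass} applies to $p_1$ times the first term and to every fixed positive multiple of the second. As $\alpha\mu^2\log n\to0$, Lemma~\ref{twoscale} with $\chi=0$ applies to every fixed positive multiple of the third. H\"older's inequality gives $\MM(e^A)=O(1)$, and Lemma~\ref{reduce} completes the proof.
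\end{proof}

\end{document}
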